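# The Capacity of Monotone Scheduling for Nonpreemptive Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data center jobs hold several servers at once, and serving them in First-Come First-Served (FCFS) order can leave most servers unused. FCFS is, however, *monotone*: postponing arrivals never makes a job start earlier. Baccelli, Olliaro, Ajmone Marsan and Marin based their analysis of the Multiserver-Job Queuing Model (MJQM) on monotonicity, and asked which other disciplines have it.

In this paper, we determine the capacity of monotone disciplines, that is, the supremum of the arrival rates they can sustain. We consider nonpreemptive, online, time-homogeneous disciplines, any number of resource types, and any stationary ergodic input with finite means. A monotone discipline must serve in arrival order any two jobs that cannot run together, and we prove that this is the only loss of capacity. A single randomized discipline is monotone-separable and reaches the capacity of the best offline schedule obeying this rule. It uses the service times and inserts rare pauses, but needs no input statistics. In particular, it is throughput-optimal whenever no job asks for more than half of any resource.

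For disciplines that do not know service times, we identify a stronger rule and prove that it determines their capacity. This capacity can exceed that of FCFS by a factor proportional to the number of servers. Finally, if such a discipline must also start all jobs on arrival whenever this is feasible, we characterize when FCFS is the only monotone choice.

## 1 Introduction

The jobs submitted to a data center differ widely in the resources they hold. In the MJQM [11], job $n$ needs $\alpha_n$ of the $s$ servers for a time $\sigma_n$. Under FCFS, a large job at the head of the line blocks everything behind it, and the maximum utilization can be of order $1/s$. Practical schedulers therefore let jobs overtake each other.

Overtaking is hard to analyze. Baccelli, Olliaro, Ajmone Marsan and Marin [3] showed that the FCFS MJQM is monotone-separable. This gives a stability threshold under general statistical assumptions, a backward construction of the steady state, and conditions for finite moments. Their paper closes by asking which disciplines other than FCFS are monotone. Since the work of Graham [9], schedulers that reorder jobs have been known to produce timing anomalies, so one may suspect that efficient packing and monotonicity exclude each other.

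**Our contribution.** We determine how much capacity is compatible with monotonicity. Throughout, disciplines are nonpreemptive, online and time-homogeneous, and the input is stationary and ergodic with finite means. Monotonicity concerns every start time, as a function of the arrival times.

The key observation is that, under a monotone discipline, the schedule depends continuously on the arrival times. Two jobs that cannot run together can therefore never exchange places. Any other pair can, by sliding one job through the other while nothing else is in service. This seems too wasteful to be useful. However, the exchanges can be made in the *planned* schedule while the jobs are waiting, and one idle interval can be reused for any number of them.

The main contributions are the following.

- We prove that every monotone discipline keeps incompatible pairs of jobs in arrival order (Theorem 1). This excludes the usual backfilling rules.
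- We construct a randomized monotone-separable discipline that uses service times and has the largest capacity allowed by this constraint, for all inputs at once (Theorems 2 and 3). It is throughput-optimal if every two jobs can run together.
- We characterize the capacity of monotone disciplines that do not know service times (Theorem 4). Here the discipline is chosen according to the input law.
- Among such disciplines that also start all jobs on arrival whenever this is feasible, we characterize when FCFS is unique (Theorem 5). This happens, for instance, when the demands and the number of servers are powers of two.

These results concern capacity. The delays of our disciplines may be very large, and we do not treat the critical arrival rate itself.

The paper is organized as follows. Sections 2 and 3 review prior work and background. Section 4 defines the model and proves the constraint on overtaking. Section 5 constructs the discipline, Section 6 computes its stability threshold, and Section 7 discusses waiting times. Section 8 treats unknown service times. Section 9 gives explicit thresholds and examples, Section 10 gives generalizations, and Section 11 concludes.

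## 2 Prior Work

The FCFS stability threshold is known explicitly for a common exponential service time [20] and for two exponential classes [10]. The closest work to ours is [3], which represents the threshold for general inputs through the growth rate of a pile, using the framework of Baccelli and Foss [1, 2].

Throughput-optimal policies include MaxWeight [15], randomized timers [19], Markovian service rate policies [6], and recent versions for continuous demands [21]. For stationary ergodic input, Bambos and Walrand [4] studied the stability of jobs that hold several processors simultaneously. Serving large batches by optimal schedules is a standard idea in that setting, and we use it. These works do not address monotonicity in the arrival times.

Anomaly-free policies have been studied for a fixed finite project with random durations. Igelmund and Radermacher [12] introduced preselective policies, which are monotone and continuous in the durations. Analytical characterizations are discussed in [16], and the linear subclass is due to Möhring and Stork [17]. We use a linear preselective policy in Theorem 5.

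Three other ideas that we use are classical. Monotone homogeneous maps are nonexpansive [7]. Two orders that agree on all noncommuting pairs are connected by exchanges of commuting neighbors [5]. Concurrent executions can be classified up to continuous deformation [8]. To our knowledge, the capacity of monotone disciplines had not been determined.

## 3 Background

Let $X_{[m,n]}$ be the last departure time from an initially empty system that receives only jobs $m,\dots,n$, at times $T_m\le\dots\le T_n$. It is a function of these times and of the marks of these jobs. Put $Z_{[m,n]}=X_{[m,n]}-T_n$. The system is *monotone-separable* if:

1. $X_{[m,n]}\ge T_n$;
2. $X_{[m,n]}$ is nondecreasing in the arrival times;
3. adding a constant to all arrival times adds the same constant to $X_{[m,n]}$;
4. $X_{[m,l]}\le T_{l+1}$ implies $X_{[m,n]}=X_{[l+1,n]}$.

Suppose that the inter-arrival times and marks are jointly stationary and ergodic, with arrival rate $\lambda$, and that $\mathbb E Z_{[0,0]}<\infty$. We use the following results.

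**Saturation rule** ([1]; [2, Lemmas 1 and 4, Theorem 1]). As $m\to-\infty$, $Z_{[m,0]}$ increases to a limit $Z$. When all jobs arrive at time 0, $X_{[1,n]}/n$ converges almost surely (a.s.) to a constant $\gamma$. If $\lambda\gamma<1$, then $Z<\infty$ a.s.

**Moments** ([2, Corollaries 3 and 4]). Suppose also that $\lambda\gamma<1$ and that the marks and the inter-arrival times form two independent i.i.d. sequences. If $Z_{[0,0]}$ has a finite moment of order $q+1$, with $q>0$, then $Z$ has one of order $q$. If $Z_{[0,0]}$ has a finite exponential moment, so does $Z$.

## 4 Monotone Disciplines

### 4.1 Model Description

There are $d$ resource types, with capacities $s\in\mathbb R_+^d$. Job $j$ has an arrival time $T_j$, a service time $\sigma_j>0$, and a demand $\alpha_j$ taken from a set $\mathcal A$ of nonzero vectors between $0$ and $s$. The MJQM is the case $d=1$ with integer values.

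A set of jobs *fits* if its total demand is at most $s$. Two jobs are *incompatible* if they do not fit together. Jobs are listed with $T_1\le T_2\le\cdots$, and $i$ is *older* than $j$ if $i<j$.

A *schedule* is a vector $S$ of start times, with job $j$ in service during $[S_j,S_j+\sigma_j)$. It is *feasible* if the jobs in service fit at all times. We write $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. We also write
$$x\approx_t y\quad\text{if } x=y \text{ or both } x \text{ and } y \text{ exceed } t .$$
This relation is preserved by maxima and minima.

A *discipline* is a measurable rule that assigns to each finite list of jobs a feasible schedule $S\ge T$, and that has two properties.

- **Homogeneous.** Adding a constant to all arrival times adds it to all start times.
- **Online.** If $S'$ is the schedule obtained after deleting the jobs that arrive after time $t$, then $S_j\approx_t S'_j$ for every remaining job $j$.

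A discipline may be randomized through i.i.d. labels that are attached to the jobs and independent of the input. All properties are then required for every value of the labels. We write $S^{[m,n]}$ for the schedule of the list $m,\dots,n$.

**Definition.** A discipline is *monotone* if $T\le T'$ implies $S(T)\le S(T')$, for all ordered arrival vectors and all demands and service times. It is *separable* if $X_{[m,l]}\le T_{l+1}$ implies $S^{[m,n]}=(S^{[m,l]},S^{[l+1,n]})$.

A monotone and separable discipline satisfies properties 1–4 of Section 3. FCFS is given by
$$S_j=\min\big\{t\ge T_j\vee S_{j-1}:\ \{j\}\cup\{i<j:S_i+\sigma_i>t\}\text{ fits}\big\},\qquad S_0=-\infty. \tag{1}$$
By induction, it is the smallest feasible schedule with $S\ge T$ and $S_1\le S_2\le\cdots$. It is monotone and separable.

The input $(T_{j+1}-T_j,\alpha_j,\sigma_j)_{j\in\mathbb Z}$ is stationary and ergodic, with $\mathbb E[T_1-T_0]=1/\lambda\in(0,\infty)$ and $\mathbb E\sigma_0<\infty$. It remains so when labels are added. A discipline is *stable* if the sequence $Z_{[1,n]}$ is tight. For a monotone-separable system, this is equivalent to $Z<\infty$ a.s.

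### 4.2 Reordered Piles

The *pile* of a sequence of jobs is their FCFS schedule when all arrive at time 0. A schedule $P$ is *compact* if its first start is at time 0 and some job is in service at all times until its last departure. We denote this last departure time by $|P|$. It is at most the total service time. Piles are compact, and so are concatenations of compact schedules.

A schedule is *orderly* if $S_i+\sigma_i\le S_j$ for every incompatible pair $i<j$. A reordering of the jobs is *admissible* if it keeps every incompatible pair in arrival order. For a finite set $I$ of consecutive jobs, define:

- $H^{\rm fcfs}(I)$, the length of the pile in arrival order;
- $H^{\rm ord}(I)$, the minimum length of the pile over admissible reorderings;
- $H^{\rm opt}(I)$, the minimum over all reorderings.

**Lemma 1.** *The shortest feasible schedule of $I$ has length $H^{\rm opt}(I)$. The shortest feasible orderly schedule has length $H^{\rm ord}(I)$.*

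*Proof.* Given a feasible schedule starting at time 0, sort the jobs by start time. By the minimality of (1), the pile in this order starts every job no later. The order is admissible if the schedule is orderly. Conversely, the pile of an admissible order is orderly. ∎

The three quantities are subadditive and bounded by the total service time. Write $H_n$ for $H(\{1,\dots,n\})$. By Kingman's theorem [13], the ratios $H_n/n$ converge a.s. and in mean to constants
$$\gamma_{\rm opt}\le\gamma_{\rm ord}\le\gamma_{\rm fcfs}.$$
The last constant is the growth rate studied in [3]. Since $X_{[1,n]}\ge T_1+H^{\rm opt}_n$, no discipline is stable when $\lambda\gamma_{\rm opt}>1$. A discipline is *throughput-optimal* if it is stable whenever $\lambda\gamma_{\rm opt}<1$.

### 4.3 A Constraint on Overtaking

**Lemma 2.** *Consider a monotone discipline and a list $1,\dots,n$. Let $S(u)$ be the schedule when the arrivals of jobs $l+1,\dots,n$ are postponed by $u\ge0$. Then $S(u)$ is continuous in $u$. For $i\le l$, we have $S_i(u)\le S_i^{[1,l]}$, with equality for all large $u$.*

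*Proof.* For $\delta\ge0$, monotonicity and homogeneity give $S(u)\le S(u+\delta)\le S(u)+\delta$. Let $t=\max_{i\le l}S_i^{[1,l]}$. Once $T_{l+1}+u>t$, the online property gives $S_i(u)=S_i^{[1,l]}$. Monotonicity gives the inequality for smaller $u$. ∎

**Theorem 1.** *Every schedule produced by a monotone discipline is orderly.*

*Proof.* Let $i<j$ be incompatible, and apply Lemma 2 with $l=i$. The function $S_j(u)-S_i(u)$ is continuous and is positive for large $u$. It never vanishes, because the two jobs cannot start together. It is therefore positive at $u=0$, and feasibility gives $S_j\ge S_i+\sigma_i$. ∎

**Remark 1 (Backfilling).** Take $s=2$ and, in this order, a long job of demand 1, a job of demand 2, and a short job of demand 1, all arriving together. Both EASY and conservative backfilling [18] start the third job before the second. Neither is monotone.

## 5 The Sliding Discipline

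### 5.1 Moving Between Orderly Schedules

A *descent* is a piecewise linear path of feasible schedules, defined on a bounded interval, along which every start time has slope in $[-1,0]$. Arrival times play no role in this definition.

**Lemma 3.** *Let $P$ and $Q$ be compact, feasible, orderly schedules of the same $b$ jobs, whose total service time is $\Sigma$. If $x\ge2b^2\Sigma$, there is a descent from $x+P$ to $Q$.*

*Proof.* For an order $\pi$ of the jobs, let $L^\pi$ be the schedule that starts them at times $0,\Sigma,\dots,(b-1)\Sigma$ in that order. No two jobs overlap in $L^\pi$. Let $\pi$ and $\pi'$ sort the jobs by their start times in $P$ and in $Q$.

Along the segment from $P$ to $L^\pi$, the gaps between consecutive start times can only increase. Thus, when a job starts, the set of its predecessors in $\pi$ that are still in service can only shrink, and the segment is feasible. The same holds for the segment between $Q$ and $L^{\pi'}$.

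The orders $\pi$ and $\pi'$ agree on incompatible pairs. Bubble sort turns $\pi$ into $\pi'$ by at most $b(b-1)/2$ exchanges of neighbors. Each exchange involves a pair on which the two orders disagree, hence a compatible pair. Join the schedules before and after an exchange by a segment. On this segment, the two jobs stay within their two slots of length $\Sigma$ and overlap no other job. The segment is therefore feasible.

We obtain a feasible polygonal path from $P$ to $Q$ whose length in the supremum norm is
$$U\le 2b\Sigma+\tfrac12b(b-1)\Sigma\le2b^2\Sigma .$$
Let $R(u)$, $0\le u\le U$, be its parametrization by length. Then
$$v\mapsto x+R(v/2)-v/2,\qquad 0\le v\le 2U,$$
is a descent from $x+P$ to $x-U+Q$. Since $x\ge U$, a translation completes it. ∎

### 5.2 Blocks and Pieces

Fix $\varepsilon\in(0,1]$. Each job receives a label $\ell_j\in\{0,1,2,\dots\}$ with
$$\mathbb P(\ell_j\ge k)=\varepsilon2^{-k},\qquad k\ge1 .$$

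A job with label $k\ge1$ is the *head* of a *block* of label $k$. The block runs from its head up to, but excluding, the next job with label at least $k$. If the list contains such a job, the block $B$ is *closed*, and $T_B$ denotes the arrival time of this closing job. Otherwise the block is *open* and runs to the end of the list.

Two blocks are nested or disjoint. A block consists of an *initial stretch*, made of its head and the jobs of label 0 that immediately follow, and then of consecutive blocks of smaller label, its *children*. The children of a closed block $B$ are closed no later than $T_B$. The whole list decomposes in the same way, with a possibly empty initial stretch of jobs of label 0.

Let $g(k)=r$ for $16^{r-1}\le k<16^r$. The function $g$ is nondecreasing, and $1\le g(k)\le k$. An *$r$-piece* runs from a job with label at least $r$ up to, but excluding, the next such job. A closed block of label $k$ is a union of consecutive $g(k)$-pieces, which we call its pieces.

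By induction on $k$, we associate with every closed block $B$ two compact schedules $D^B$ and $Q^B$, a descent $P^B$, and two numbers $a_B$ and $h_B$. None of them depends on arrival times, and ties are broken by a fixed rule. The induction maintains the following property:

> $Q^B$ is a concatenation of compact, feasible, orderly schedules of the pieces of $B$, taken in arrival order.

**The initial schedule.** Let $D^B$ be the concatenation of the pile of the initial stretch and of the schedules $Q^{B'}$ of the children $B'$. Apart from the head of $B$, every job with label at least $g(k)$ begins a piece of some child, because $g$ is nondecreasing. Hence $D^B$ is a concatenation of compact, feasible, orderly schedules $D^I$ of the pieces $I$ of $B$.

**The final schedule.** Consider a piece $I$ with $b$ jobs and total service time $\Sigma$. If $2b^2\Sigma\le k$, let $Q^I$ be an admissible pile of length $H^{\rm ord}(I)$. Otherwise let $Q^I=D^I$. By Lemma 1, $|Q^I|\le|D^I|$ in both cases. Let $Q^B$ be the concatenation of the $Q^I$.

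**The descent.** Start from $k+D^B$ and move the pieces one at a time, oldest first. When the turn of $I$ comes, the older pieces are in their final positions and occupy an interval $[0,y)$. None of them has become longer, so $I$ is scheduled according to $y+x+D^I$ for some $x\ge k$.

Move $I$ to $y+Q^I$, using Lemma 3 if $2b^2\Sigma\le k$ and a translation otherwise. Each start time stays between its initial and final values. The jobs of $I$ therefore stay within $[y,\,y+x+|D^I|)$ and overlap no other piece.

This defines a descent $P^B(v)$, $0\le v\le v_B$, from $k+D^B$ to $Q^B$, with $v_B>0$. Put $P^B(v)=Q^B$ for $v>v_B$. Finally, let
$$a_B=\max\{h_{B'}:B'\text{ a child of }B\},\qquad h_B=a_B+v_B,$$
with $a_B=0$ if $B$ has no children.

### 5.3 The Algorithm

The *sliding discipline* schedules a list by calling Serve(list, $T_1$).

```
Algorithm 1: Sliding discipline

Serve(J, E):
    schedule the initial stretch of J by FCFS, with arrival times max(T_j, E)
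    for each child B of J, oldest first:
        G <- maximum of E, the arrival time of the head of B,
             and the departure times of the jobs of J older than B
        Block(B, G)

Block(B, G):                                   // k is the label of B
    if B is closed and G > T_B + a_B:
        schedule B by G + P^B(G - T_B - a_B)   // sliding branch
    else:
        Serve(B, G + k)                        // default branch
```

By default, a block is preceded by a pause of length $k$. If the block has arrived well before its turn, it slides into this pause and is reordered on the way.

**Lemma 4.** *The following properties hold.*

*(a) Let $B$ be closed, with label $k$. If $G\ge T_B+h_B$, then* Block$(B,G)$ *returns $G+Q^B$. If $G\ge T_B+a_B$, the default branch would return $G+k+D^B$.*

*(b) The start times returned by* Serve *and* Block *are nondecreasing in their time argument and in the arrival times.*

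*(c) Fix $K\ge0$. Forcing the default branch for all blocks of label larger than $K$ decreases no start time.*

*Proof.* (a) The first claim holds by definition. For the second, all jobs of $B$ have arrived by time $G$, so the initial stretch forms a translated pile. Each child $B'$ is called at the last departure of the preceding jobs, which is at least $G\ge T_{B'}+h_{B'}$. By the first claim, the child is scheduled by a translate of $Q^{B'}$.

(b) We argue by induction on the label. Serve is a composition of nondecreasing maps, which settles the default branch. Let $B$ be closed. The map
$$(G,T)\mapsto G+P^B(G-T_B-a_B)$$
is nondecreasing on the half-space $G\ge T_B+a_B$, because the slopes of $P^B$ lie in $[-1,0]$. By (a), it agrees with the default branch on the boundary of this half-space. If $(G,T)\le(G',T')$ lie on opposite sides, compare each of them with the point where the segment joining them crosses the boundary.

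(c) By (a) and $P^B(v)\le P^B(0)=k+D^B$, the sliding branch is never later than the default branch. The claim follows by induction on the label, using (b) to pass from one child to the next. ∎

**Theorem 2.** *Algorithm 1 defines a monotone and separable discipline.*

*Proof.* Every call starts its jobs no earlier than its time argument. An initial stretch and the children that follow it thus occupy disjoint time intervals, and the schedule is feasible. No job starts before its arrival, since $G>T_B$ in the sliding branch. Homogeneity is immediate, and monotonicity is Lemma 4(b).

For the online property, compare the runs on the lists $1,\dots,l$ and $1,\dots,n$, where $l<n$. Blocks closed by a job $j\le l$ are identical in both. The other blocks with a head $j\le l$ contain job $l$. They are open in the short list, and in the long list they are open or have $T_B\ge T_{l+1}$.

The two runs therefore give jobs $1,\dots,l$ the same start times, unless the long run takes the sliding branch at a block $B$ containing $l$. In that case, the jobs older than $B$ have the same start times in both runs, and $B$ is called with the same $G>T_{l+1}$. The remaining jobs up to $l$ belong to $B$ and start after $T_{l+1}$ in both runs. In all cases,
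$$S_j^{[1,n]}\approx_{T_{l+1}}S_j^{[1,l]},\qquad j\le l .$$
This implies the online property.

Suppose now that $X_{[1,l]}\le T_{l+1}$. Job $l$ starts before $T_{l+1}$ in the short run, so no block containing $l$ slides in the long run. Jobs $1,\dots,l$ thus keep their start times.

The jobs of label 0 that immediately follow $l$ are in the same FCFS stretch as $l$, and they find the system empty at $T_{l+1}$. The long run then calls, in order, the maximal blocks whose heads are younger than $l$. These are the children of the list $l+1,\dots,n$. Each is called at the maximum of its head's arrival time and of the departure times of all older jobs. Jobs $1,\dots,l$ do not affect this maximum. Hence jobs $l+1,\dots,n$ are scheduled by $S^{[l+1,n]}$. ∎

**Remark 2 (Comparison with FCFS).** On a busy period in which all labels are 0, the sliding discipline is FCFS. In general, Lemma 4(c) with $K=0$ bounds every start time by that of a modified FCFS. In this modification, each job with a positive label waits for all older jobs to leave, and then for $\ell_j$ more time units. Such jobs have frequency $\varepsilon/2$, and $\mathbb E\ell_j=\varepsilon$.

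## 6 Stability Analysis

The following theorem is our main result. It shows that the constraint of Theorem 1 accounts for all the capacity lost to monotonicity.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ and every stationary ergodic input with finite means:*

*(i) if $\lambda\gamma_{\rm ord}<1$, the sliding discipline is stable;*

*(ii) if $\lambda\gamma_{\rm ord}>1$, then $Z_{[1,n]}\to\infty$ a.s. under every monotone discipline.*

*Proof.* By Theorem 1 and Lemma 1, a monotone discipline has $X_{[1,n]}\ge T_1+H_n^{\rm ord}$. Since $(T_n-T_1)/n\to1/\lambda$ a.s., this proves (ii).

For (i), let all jobs arrive at time 0. By Theorem 2 and the saturation rule, it suffices to show that $\gamma=\lim X_{[1,n]}/n$ is at most $\gamma_{\rm ord}$.

Fix $r\ge1$, and put $k=16^{r-1}$ and $K=16^r-1$, so that $g=r$ on $[k,K]$. By Lemma 4(c), we obtain an upper bound by forcing the default branch for all labels larger than $K$.

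*Step 1: decomposition.* Cut the sequence of jobs before each label larger than $K$, and call the parts *segments*. Segments are now served one after the other. Each consists of a pause equal to the label of its first job, an initial stretch, and consecutive blocks of label at most $K$, which we call its children. Except in the last segment of the list, these children are closed. For a segment $J$, let $a_J$ be the maximum of $h_B$ over its children, or 0 if it has none.

Call an $r$-piece *good* if both of the following hold:

- its number of jobs $b$ and total service time $\Sigma$ satisfy $2b^2\Sigma\le k$;
- the most recent label of size at least $k$, at or before its first job, is at most $K$.

A good piece $I$ lies in a child whose label is in $[k,K]$. It is a piece of that child, and takes time $H^{\rm ord}(I)$ in the final schedule of the child.

*Step 2: duration of a segment.* By Remark 2, a segment $J$ takes at most $\sum_{j\in J}(\sigma_j+\ell_j)$, including its pause.

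Suppose that $J$ is not the last segment and begins no earlier than time $a_J$. By Lemma 4(a), all its children use their final schedules, which are compact. Apart from its pause, the segment then takes at most the sum of $H^{\rm ord}(I)$ over its good pieces, plus the service times of its other jobs.

Each pause has length at least 1. For any constant $A$, all but a bounded number of segments thus begin after time $A$.

*Step 3: averaging.* In the two-sided sequence of jobs, let $I_j$ and $J_j$ be the $r$-piece and the segment containing job $j$. Step 2 gives
$$
\begin{aligned}
X_{[1,n]}\le{}&\sum_{j=1}^n\Big[\mathbf 1_{\{\ell_j\ge r\}}H^{\rm ord}(I_j)+\sigma_j\mathbf 1_{\{I_j\text{ not good}\}}+\ell_j\mathbf 1_{\{\ell_j>K\}}\Big]\\
&+\sum_{j=1}^n(\sigma_j+\ell_j)\mathbf 1_{\{a_{J_j}>A\}}+o(n).
\end{aligned}
$$
The $o(n)$ term accounts for a bounded number of initial segments and for the last one. Indeed, the last segment has $o(n)$ jobs, and the partial sums of $\sigma_j+\ell_j$ obey the ergodic theorem.

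Divide by $n$ and apply the ergodic theorem. Then let $A\to\infty$, which removes the last sum because $a_{J_0}<\infty$ a.s. Writing $p=\varepsilon2^{-r}$ and using the independence of the labels, we obtain
$$
\gamma\le\sum_{b\ge1}b\,p^2(1-p)^{b-1}\,\frac{\mathbb EH^{\rm ord}_b}{b}
+\mathbb E[\sigma_0;\,I_0\text{ not good}]+\mathbb E[\ell_0;\,\ell_0>K]. \tag{2}
$$

*Step 4: the limit $r\to\infty$.* The weights $b\,p^2(1-p)^{b-1}$ sum to 1, and each tends to 0. The first term of (2) therefore tends to $\gamma_{\rm ord}$. The third term tends to 0.

The piece $I_0$ has on average at most $2/p$ jobs, and its mean total service time is at most $2\mathbb E\sigma_0/p$. By Markov's inequality, the variables $2b^2\Sigma/8^r$ are tight. Since $k=16^{r-1}$, the first condition for a good piece fails with probability tending to 0. The second fails with probability $2^{k-K-1}$, which also tends to 0. As $\sigma_0$ is integrable, the second term of (2) tends to 0. Hence $\gamma\le\gamma_{\rm ord}$. ∎

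**Corollary 1.** *If every two jobs fit together, the sliding discipline is throughput-optimal. This holds in particular if no job asks for more than half of any resource.*

*Proof.* All reorderings are admissible, so $\gamma_{\rm ord}=\gamma_{\rm opt}$. ∎

## 7 Metrics

Loynes' backward construction [14], used for FCFS in [3], now applies at every arrival rate below $1/\gamma_{\rm ord}$. For $m\le0$, let
$$V_m=\inf_{n\ge0}S_0^{[m,n]}-T_0 .$$
By Lemma 2 and the online property, the infimum is attained as soon as $T_{n+1}>X_{[m,0]}$. Thus $V_m$ is the waiting time of job 0 when the system starts empty at job $m$, and it is computed from finitely many jobs.

**Corollary 2.** *Consider the sliding discipline with $\lambda\gamma_{\rm ord}<1$. As $m\to-\infty$, $V_m$ increases to an a.s. finite limit $V$. The waiting times in an initially empty system converge in law to $V$.*

*Suppose in addition that the pairs $(\alpha_j,\sigma_j)$ and the inter-arrival times form two independent i.i.d. sequences. Then, for $q>0$, $\mathbb E\sigma_0^{q+1}<\infty$ implies $\mathbb EV^q<\infty$. If $\sigma_0$ has a finite exponential moment, so does $V$.*

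*Proof.* Move the arrival of job $m-1$ far into the past. Monotonicity and separability give $S_0^{[m,n]}\le S_0^{[m-1,n]}$, so $V_m\le V_{m-1}$. Moreover, $V_m\le Z_{[m,0]}\le Z$. By stationarity, the waiting time of job $n$ in the system started at job 1 has the law of $V_{1-n}$. The claims on moments follow from Section 3, since $Z_{[0,0]}=\sigma_0+\ell_0$ and $\ell_0$ has a geometric tail. ∎

In the terminology of [3], the variables $V_m$ are sub-perfect samples of the waiting time.

## 8 Unknown Service Times

A discipline is *blind* if it learns service times only by observing service. Formally, let $S$ be its schedule, fix $t$, and modify the service times of some jobs. Suppose that every modified job satisfies both $S_j+\sigma_j>t$ and $S_j+\sigma'_j>t$. Then the new schedule must satisfy $S'_j\approx_tS_j$ for all $j$. FCFS is blind. Recall that a discipline is defined for all positive service times.

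### 8.1 Safe Overtaking

A schedule is *safe* if, at all times, every job that has not yet departed fits together with all the younger jobs in service. Safe schedules are feasible and orderly. FCFS schedules are safe.

**Lemma 5.** *Every schedule produced by a blind monotone discipline is safe.*

*Proof.* Suppose that, at time $t$, job $i$ has not departed and does not fit with the set $Y$ of younger jobs in service. By feasibility, $S_i>t$. Lengthen the jobs of $Y$ so that they end after $S_i^{[1,i]}$, a time that does not depend on them. By blindness, their start times are unchanged, and $i$ still starts after $t$. Hence $i$ starts after $S_i^{[1,i]}$, which contradicts Lemma 2. ∎

A *safe batch policy* is a blind rule that gives a safe schedule to $n$ jobs all arriving at time 0. Let $\nu_n$ be the infimum, over such policies, of the expected last departure time of jobs $1,\dots,n$. Randomization does not lower $\nu_n$, as one sees by conditioning on the labels. Running one policy after another shows that $\nu_n$ is subadditive. We can therefore define
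$$\gamma_{\rm safe}=\lim_{n\to\infty}\nu_n/n,\qquad\text{with}\qquad\gamma_{\rm ord}\le\gamma_{\rm safe}\le\gamma_{\rm fcfs}.$$

We now turn safe batch policies, one for each batch size, into a monotone discipline. Use i.i.d. labels to declare each job, with probability $p$, the last of its batch. For a complete batch, let $P_j$ be the start time given to job $j$ by the batch policy. With $C_0=-\infty$, define
$$S_j=(T_j\vee C_{j-1})\wedge(G+P_j),\qquad C_j=C_{j-1}\vee(S_j+\sigma_j). \tag{3}$$
Here $G=T_l\vee C_{m-1}$ if the batch of $j$ is $m,\dots,l$. For an incomplete final batch, $G+P_j$ is replaced by $+\infty$. In words, a job starts at its planned time or when it becomes the oldest job present, whichever comes first.

**Lemma 6.** *Recurrence (3) defines a blind monotone discipline, and its schedules are safe.*

*Proof.* Clearly $S_j\ge T_j$. Both terms of the minimum in (3) are at least $C_{m-1}$, so batches are served one after the other.

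Suppose that job $i$ has not departed at time $t$, and let $Y$ be the set of younger jobs in service. They belong to the batch of $i$. Each $j\in Y$ has $S_j\le t<C_{j-1}$, so $S_j=G+P_j$. The jobs of $Y$ are thus in service in $P$ at time $t-G$. At that time, job $i$ has not departed in $P$, because $S_i\le G+P_i$. Since $P$ is safe, $Y\cup\{i\}$ fits.

The $P_j$ do not depend on arrival times, so (3) is monotone and homogeneous. Deleting the jobs that arrive after $t$ only replaces terms $G+P_j>t$ by $+\infty$, so (3) is online.

Finally, modify service times as in the definition of blindness, and denote the new quantities by primes. Suppose that $C_{m-1}\approx_tC'_{m-1}$ at the beginning of a batch. We claim that $G+P_j\approx_tG'+P'_j$ throughout the batch. This is clear if the batch is incomplete or if $G$ and $G'$ both exceed $t$. Otherwise $G=G'$. Since $G+P_j\ge S_j$, every modified job ends after $t-G$ in $P$, with either service time. The claim then follows from the blindness of the batch policy. Induction in (3) now gives $S_j\approx_tS'_j$ and $C_j\approx_tC'_j$ for all $j$. ∎

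**Theorem 4.** *Consider a stationary ergodic input with finite means. If $\lambda\gamma_{\rm safe}<1$, some blind monotone discipline, chosen according to the input law, is stable. If $\lambda\gamma_{\rm safe}>1$, no blind monotone discipline is stable.*

*Proof.* Suppose that $\lambda\gamma_{\rm safe}<1$. For each $b$, choose a safe batch policy with expected last departure at most $\nu_b+1$, and use (3). In the two-sided sequence, let $\hat\sigma_j$ be the last departure time under the batch policy if $j$ ends a batch, and 0 otherwise. As in Step 4 above,
$$\mathbb E\hat\sigma_0\le\sum_{b\ge1}p^2(1-p)^{b-1}(\nu_b+1)\longrightarrow\gamma_{\rm safe}\qquad(p\to0).$$
Choose $p$ so that $\lambda\mathbb E\hat\sigma_0<1$.

Every complete batch $m,\dots,l$ after the first satisfies $C_l\le(C_{m-1}\vee T_l)+\hat\sigma_l$. Hence $Z_{[1,n]}$ is at most the sum of three terms:

- a finite random variable that accounts for the first batch;
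- the sojourn time of job $n$ in the single-server FCFS queue with service times $\hat\sigma_j$;
- the total service time of the batch containing $n$.

The second term is tight by Loynes' theorem [14], since its load is less than 1. The third is stationary. This proves stability.

Conversely, consider a stable blind monotone discipline. By Lemma 5, it gives a safe batch policy when jobs $1,\dots,n$ all arrive at time 0. Let $M_n$ be the last departure in that case, and let $\Sigma_n=\sigma_1+\dots+\sigma_n$. Apply (3) to this policy, with a single batch and all arrivals at 0. By Lemma 6, we obtain a safe batch policy that ends by $M_n\wedge\Sigma_n$. Thus
$$\nu_n\le\mathbb E[M_n\wedge\Sigma_n].$$
Monotonicity and homogeneity give $M_n\le Z_{[1,n]}+T_n-T_1$. By tightness, $(M_n/n-1/\lambda)^+\to0$ in probability. Since $\Sigma_n/n$ is uniformly integrable, $\gamma_{\rm safe}\le1/\lambda$. ∎

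### 8.2 When FCFS Is the Only Choice

Discipline (3) may keep jobs waiting even in light traffic. A discipline is *prompt* if it uses the schedule $S=T$ whenever this schedule is feasible. We call a set of jobs, or a multiset of demands, *critical* if it does not fit but all its proper subsets do.

**Theorem 5.** *FCFS is the only prompt, blind, monotone discipline if and only if the following condition holds:*

> $(*)$ *For every critical multiset $F$ of demands from $\mathcal A$ and every $y\in\mathcal A$, some element of $F$ can be replaced by $y$ so that the result still does not fit.*

*In the MJQM, $(*)$ holds if every demand divides $s$ and all larger demands. When $1\in\mathcal A$, this divisibility is also necessary.*

*Proof.* Let $S$ be the schedule of a prompt, blind, monotone discipline, and let $\bar S$ be the FCFS schedule. The vector $\bar S$ is ordered, feasible and at least $T$. Using it as a vector of arrival times gives
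$$S(T)\le S(\bar S)=\bar S. \tag{4}$$

Assume $(*)$, and suppose that $S\ne\bar S$. Among the jobs with $S_y<\bar S_y$, choose $y$ with the smallest start time $t=S_y$. Let $h\le y$ be the oldest job with $\bar S_h>t$. By the choice of $y$, the jobs older than $h$ have the same start times in both schedules, and $S_h\ge t$.

Let $A$ be the set of jobs older than $h$ that are in service at $t$. By (1), $A\cup\{h\}$ does not fit, whereas $A\cup\{y\}$ fits. Hence $h\ne y$. Choose a critical set $F\subseteq A\cup\{h\}$, which must contain $h$. By $(*)$, there is $x\in F$ such that $F'=(F\setminus\{x\})\cup\{y\}$ does not fit. We have $x\ne h$, since $A\cup\{y\}$ fits.

Modify the service times so that the jobs of $A\setminus F'$ depart at $t+1$, and so that $T_j+\sigma_j>t+1$ for $j\in F'$. By blindness, the jobs older than $h$ keep their start times under both disciplines, and $y$ still starts at $t$. Since $F\setminus\{x\}$ fits, FCFS starts $h$ by time $t+1$. By (4), so does the other discipline. All jobs of $F'$ are then in service at $t+1$, a contradiction.

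Conversely, consider the linear preselective policy [17]
$$S_j=T_j\vee\max_F\ \min_{i\in F\setminus\{j\}}(S_i+\sigma_i),$$
where $F$ ranges over the critical sets whose youngest job is $j$. No critical set is ever entirely in service, so this schedule is feasible. By induction on $j$, it defines a prompt, blind, monotone discipline. Suppose that $(*)$ fails for $F$ and $y$, and submit $F$ followed by $y$, all at time 0. Then $y$ belongs to no critical set and starts at 0, while FCFS delays it.

In the MJQM, let $a$ be a smallest element of a critical multiset. The other elements have a sum in $(s-a,s]$. Under the divisibility assumption, this sum and $s$ are multiples of $a$, so they are equal and $(*)$ holds. Conversely, if $1\in\mathcal A$, then $(*)$ with $y=1$ forces this sum to be $s$. The critical multiset made of copies of $a$ shows that $a$ divides $s$. The one made of a demand $b>a$ and copies of $a$ shows that $a$ divides $s-b$, and hence $b$. ∎

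## 9 Explicit Thresholds and Examples

### 9.1 Finitely Many Demands

Suppose that $\mathcal A$ is finite, and let $w_a=\mathbb E[\sigma_0;\,\alpha_0=a]$. A *configuration* is a vector $c\in\mathbb N^{\mathcal A}$ of job counts that fits. For a set $\mathcal C$ of configurations, put
$$\mathrm{LP}(\mathcal C)=\inf\Big\{\sum_{c\in\mathcal C}x_c:\ x\ge0,\ \sum_{c\in\mathcal C}x_c\,c\ge w\Big\}.$$
Let $\mathcal C_{\rm all}$ be the set of all configurations. Let $\mathcal C_+$ be the set of configurations $c$ that, for each $a$ with $c_a=0$, still fit after one job of demand $a$ is added. The first formula below is the classical one for the optimal capacity.

**Proposition 1.** *We have $\gamma_{\rm opt}=\mathrm{LP}(\mathcal C_{\rm all})$ and $\gamma_{\rm safe}\le\mathrm{LP}(\mathcal C_+)$. In the MJQM with a fixed finite $\mathcal A$ and a fixed input having all $w_a>0$, we have $\gamma_{\rm safe}=\gamma_{\rm opt}$ for all sufficiently large $s$.*

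*Proof.* The times that a schedule spends in each configuration are feasible for the program with the empirical work vector. The ergodic theorem and the continuity of the value in $w$ give $\gamma_{\rm opt}\ge\mathrm{LP}(\mathcal C_{\rm all})$.

Given a feasible $x$ and $n$ jobs, take the configurations $c$ in turn. For a time $nx_c$, keep $c_a$ jobs of demand $a$ in service as long as any are waiting, and start jobs of equal demand in arrival order. Then let the jobs in service finish. After the last configuration, serve the remaining jobs one at a time, oldest first.

This policy is blind. Each wait for jobs to finish lasts at most $\max_{j\le n}\sigma_j$. The remaining work of demand $a$ is at most $(\sum_{j\le n}\sigma_j\mathbf 1_{\{\alpha_j=a\}}-nw_a)^+$. Both quantities have mean $o(n)$, so the expected length is at most $n\sum_cx_c+o(n)$. This proves the first formula.

No job in service is younger than a waiting job of the same demand. The policy is therefore safe if it only uses configurations in $\mathcal C_+$, which proves the second claim.

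For the last claim, we may divide by the greatest common divisor of the demands and round $s$ down. The integer points of the hyperplane $\sum_aa\,c_a=s$ then form a translate of a lattice that does not depend on $s$. The point $sw/\sum_aa\,w_a$ is thus a convex combination of integer points of the hyperplane at bounded distance from it. For large $s$, these points have positive coordinates and belong to $\mathcal C_+$. Hence $\mathrm{LP}(\mathcal C_+)\le\sum_aa\,w_a/s\le\gamma_{\rm opt}$. ∎

### 9.2 MJQM with Two Job Classes

Let $s\ge3$, and let jobs be independently small or big with equal probabilities. A small job needs one server for one time unit. A big job lasts $1/s$.

*Big jobs need $s$ servers.* Proposition 1 gives $\gamma_{\rm opt}=1/s$. Admissible reorderings only exchange identical small jobs, so $\gamma_{\rm ord}=\gamma_{\rm fcfs}$. A big job that follows a small job starts at least one time unit after it, so $\gamma_{\rm fcfs}\ge1/4$. No monotone discipline has a larger capacity than FCFS, and monotonicity costs a factor of at least $s/4$.

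*Big jobs need $s-1$ servers.* Under FCFS, each occurrence of the pattern small, small, big advances the start times by at least one unit. Such occurrences are disjoint, so $\gamma_{\rm fcfs}\ge1/8$. On the other hand, it is safe to serve all big jobs in order and then all small jobs in order, $s$ at a time. Hence $\gamma_{\rm safe}\le1/s$. Blind monotone disciplines thus have at least $s/8$ times the capacity of FCFS.

### 9.3 MJQM with Three Job Classes

Safety can cost strictly more than orderliness, even when service times are deterministic. Let $s=20$, and repeat periodically, with a uniform random phase, four jobs of demands $19,1,10,10$ and service times $1/20,1,1,1$. Moving all jobs of demand 1 to the end is admissible, so $4\gamma_{\rm ord}\le1.1$.

Consider a safe schedule of $N$ periods. Let $\theta$ be the time during which fewer than two jobs of demand 10 are in service. The length of the schedule is at least $N+\theta/2$.

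Jobs of demand 10 from different periods never overlap. If the two such jobs fail to overlap in $N_1$ periods, then $\theta\ge2N_1$. In each of the other periods, safety forces the job of demand 1 to depart before they overlap, and hence before the next job of demand 19 starts. By safety for that next job, at most two of these $N-N_1$ jobs of demand 1 run at once. None of them fits with two jobs of demand 10, so $\theta\ge(N-N_1)/2$.

It follows that $\theta\ge2N/5$, and so $4\gamma_{\rm safe}\ge1.2>4\gamma_{\rm ord}$.

## 10 Generalizations

### 10.1 Placement Constraints

Suppose that each job must be given one of finitely many placements, such as a machine or a set of specific servers, and keeps it during service. Assume only that a single placed job fits, and that subsets of fitting sets fit. Two jobs are now incompatible if no choice of placements makes them fit. The minima defining $H^{\rm ord}$ and $H^{\rm opt}$ also range over placements, and FCFS uses a fixed default placement for each job.

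Theorems 1–3 hold with the same proofs, with one addition in Lemma 3. There, we change placements only at the schedules $L^\pi$, where no jobs overlap. Before each exchange, we give the two jobs placements with which they fit. Monotonicity still refers to start times.

Consider, for example, a cluster of at least two identical machines, in which each job runs within one machine. All pairs are compatible, so the sliding discipline is throughput-optimal without any further restriction on demands.

### 10.2 Monotonicity of the Last Departure Only

Properties 1–4 of Section 3 concern only the last departure. They are weaker than the monotonicity of all start times, and they cost no capacity.

**Proposition 2.** *There is a randomized discipline, using service times, that satisfies properties 1–4 and is throughput-optimal for every stationary ergodic input with finite means.*

*Proof.* In Section 5, let $Q^B$ be a pile of length $H^{\rm opt}(B)$, and define $D^B$ by concatenation as before. Replace the descent by
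$$P^B(v)=Q^B+(v_B-v)^+,\qquad v_B=k+|D^B|-|Q^B|\ge k .$$
Start times may now jump between the two branches of Block, but the last departure does not. A call affects later calls only through its last departure. Lemma 4(a) is unchanged, and parts (b) and (c) hold for last departures by the same proofs. The proofs of feasibility, separability and the online property are unchanged.

Finally, $|Q^B|$ is at most the sum of $H^{\rm opt}(I)$ over the pieces of $B$. The proof of Theorem 3(i) therefore applies with $H^{\rm opt}$ in place of $H^{\rm ord}$. ∎

## 11 Conclusion

We have determined the capacity available to nonpreemptive, online, homogeneous disciplines under each of the following requirements.

| Requirement | Capacity |
|---|---|
| Separable, with monotone last departure | $1/\gamma_{\rm opt}$ |
| Monotone | $1/\gamma_{\rm ord}$ |
| Monotone and blind | $1/\gamma_{\rm safe}$ |
| Monotone, blind and prompt, under condition $(*)$ | $1/\gamma_{\rm fcfs}$ |

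When service times are known, monotonicity costs capacity only through pairs of jobs that cannot run together. In the absence of such pairs, the saturation rule and the backward construction used in [3] apply to a throughput-optimal scheduler.

The main remaining question concerns delay. Our discipline may need a very long backlog before it reorders jobs, and we do not know how the smallest mean waiting time of a monotone discipline grows in heavy traffic. It is also open whether a single blind monotone discipline reaches $1/\gamma_{\rm safe}$ for all inputs, and what capacity prompt monotone disciplines have when service times are known.
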